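# Asymptotic equivalence for a null recurrent diffusion without smoothness

Claude

*Autonomous unpublished manuscript*

A scalar diffusion with unit diffusion coefficient and unknown compactly supported drift is observed up to time $T$. Delattre and Hoffmann (2002) proved that this model is asymptotically equivalent to mixed Gaussian white noise over Sobolev balls of order $\beta>1/2$, and conjectured that this threshold is optimal. We show that no smoothness is needed. Their local and global equivalences hold over all bounded measurable drifts that are supported in a given interval and whose primitives are bounded by a given constant. For these classes we also find the exact order of Le Cam's distance. It is $\eta+T^{-1/4}$ on neighbourhoods of radius $\eta\le1$, and $\min(1,u+u^{-2}T^{-1/2})$ for the global model with pilot noise level $u$. Without rates, the equivalence extends to integrable drifts under a uniform tail condition. It also extends, with Mittag-Leffler mixing, to compactly supported perturbations of a known drift satisfying a Darling–Kac condition of index $\alpha<1$.

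*Keywords:* Le Cam distance; local time; mixed Gaussian white noise; null recurrence; randomized stopping times

## 1. Introduction

### 1.1. Motivation

When two experiments are close in Le Cam's $\Delta$-distance, risk bounds for bounded losses pass from one to the other. The classical nonparametric examples are regression and density estimation. Both are asymptotically equivalent to Gaussian white noise when the smoothness exceeds $1/2$ (Brown and Low 1996; Nussbaum 1996), and both equivalences fail at $1/2$ (Brown and Zhang 1998).

Delattre and Hoffmann (2002) studied a model whose approximation is a mixture of Gaussian experiments. The observation is $(X_t)_{t\le T}$, where

$$dX_t=f(X_t)\,dt+dW_t,\qquad X_0=x_0, \tag{1}$$

and the unknown drift $f$ is bounded and vanishes outside $I=[-r,r]$. Write $F(x)=\int_{-\infty}^xf$. The process is null recurrent, with invariant density

$$m_f(x)=\frac{2e^{2F(x)}}{1+e^{2F(\infty)}}. \tag{2}$$

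They proved local and global equivalence theorems over Sobolev balls of order $\beta>1/2$. By analogy with regression, they conjectured in their Remark 1 that this restriction cannot be weakened.

As far as we know, the threshold has not been lowered since. For ergodic diffusions, the global results of Dalalyan and Reiß (2006) also require smoothness above $1/2$, and their multidimensional theory (Dalalyan and Reiß 2007) requires more. For other null recurrent diffusions there are parametric and semiparametric results on local asymptotic mixed normality (Höpfner and Kutoyants 2003; Höpfner and Zeller 2017). Matching upper and lower bounds for $\Delta$ are known in few nonparametric problems; see Ray and Schmidt-Hieber (2018) for density estimation.

### 1.2. Basic facts in the Gaussian case

Call the observation of $f(x)\,dx+w(x)^{-1/2}B(dx)$ a white noise experiment with *precision* $w$. Here $B$ is a centred Gaussian random measure with intensity $dx$. Two facts hold whatever the parameter set.

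First, a pointwise larger precision gives a more informative experiment, since noise can be added.

Second, suppose that $w=\Lambda v$, where $\Lambda$ is independent of $B$ and distributed as $|\mathcal N(0,1)|$. Replacing $v$ by $(1+\epsilon)v$ only changes the law of $\Lambda$, so it costs $O(\epsilon)$ in total variation.

Hence any experiment that lies between those with precisions $(1\pm\epsilon)\Lambda v$ is within $O(\epsilon)$ of both. Delattre and Hoffmann (2002, Lemma 2 and Remark 4) use these facts to compare mixed Gaussian models with each other. To reach the diffusion, they couple likelihood processes on small $L^2$-balls, and smoothness is needed to locate such a ball. We compare the diffusion itself with white noise by monotonicity, so that $f$ never has to be estimated.

### 1.3. Results

We keep the approximating experiments of Delattre and Hoffmann. Let $B$, $\tilde B$ and $\Lambda$ be independent, with $\tilde B$ a copy of $B$. The local model at $f_0$ is

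$$Y(dx)=f(x)\,dx+T^{-1/4}\Lambda^{-1/2}m_{f_0}(x)^{-1/2}B(dx),\qquad x\in I. \tag{3}$$

The global model with pilot noise level $u>0$ is

$$Z(dx)=f(x)\,dx+u\tilde B(dx),\qquad Y(dx)=f(x)\,dx+T^{-1/4}\Lambda^{-1/2}\hat m(x)^{-1/2}B(dx),\qquad x\in I, \tag{4}$$

where $\hat m$ is given by (2) with $F(x)$ replaced by $Z([-r,x\wedge r])$.

Fix $r$ and $x_0$, and consider bounded drifts supported in $I$. We assume only a bound on $\|F\|_\infty$.

- On $\{\|F-F_0\|_\infty\le\eta\}$, $0<\eta\le1$, the distance between (1) and (3) has exact order $\eta+T^{-1/4}$ (Theorem 1).
- On the whole class, the distance between (1) and (4) has exact order $\min(1,u+u^{-2}T^{-1/2})$ (Theorem 2).

In particular, the conjecture is false. Theorem 3 replaces compact support by a uniform tail condition. Theorem 4 allows a known drift outside $I$ that satisfies a Darling–Kac condition. For these two extensions we prove equivalence without rates.

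The upper bounds are proved in three steps. Model (1) is exactly equivalent to a reflected diffusion observed up to a randomized stopping time. White noise lies between two other experiments of this kind. Finally, two such experiments are close as soon as the conditional distribution functions of their stopping times are uniformly close.

### 1.4. Organization of the paper

Section 2 states the theorems. Section 3 contains the local approximation, and Section 4 the globalization. Section 5 proves the lower bounds and so completes Theorems 1 and 2. The reduction to a reflected diffusion is proved in Section 6, and Theorems 3 and 4 in Section 7. An estimate on local times is left to the Appendix.

## 2. Main results

We normalize total variation by $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$. The deficiency $\delta(\mathbb A,\mathbb A')$ is the smallest total variation error, uniform in the parameter, with which $\mathbb A'$ can be obtained by randomizing $\mathbb A$. The distance $\Delta$ is the larger of the two deficiencies. We write $\mathbb A\succeq\mathbb A'$ if $\delta(\mathbb A,\mathbb A')=0$.

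Besides the triangle inequality, we use two standard facts (Le Cam and Yang 2000). Experiments dominated by their members of index $0$ are at distance zero if their likelihood ratio processes have the same law under these members. Bayes risks for losses with values in $[0,1]$ differ by at most $\Delta$.

### 2.1. Statistical model

Let $\mathcal B$ be the set of bounded Borel functions vanishing outside $I$. For $K>0$ put

$$\Sigma=\Sigma(r,K)=\{f\in\mathcal B:\|F\|_\infty\le K\}.$$

For $f_0\in\Sigma$ and $0<\eta\le1$ put

$$\Sigma(f_0,\eta)=\{f\in\mathcal B:\|F-F_0\|_\infty\le\eta\}.$$

No common bound on $\|f\|_\infty$ or $\|f\|_{L^2}$ is imposed.

We denote the experiments (1), (3) and (4) by $\mathbb E^{x_0,T}$, $\mathbb F^{T,f_0}$ and $\mathbb G^{T,u}$. A subscript indicates the parameter set. In (3) and (4), $\Lambda$ can be recovered from the quadratic variation of $Y$, so we regard it as observed. We put $a=(|x_0|-r)^+$. By (2),

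$$\|\log m_f-\log m_{f_0}\|_\infty\le4\|F-F_0\|_\infty. \tag{5}$$

### 2.2. Local equivalence

**Theorem 1.** *There are constants $c,C>0$, depending only on $K$, with the following properties. For all $r,T>0$, $x_0\in\mathbb R$, $f_0\in\Sigma$ and $0<\eta\le1$,*

$$\Delta\big(\mathbb E^{x_0,T}_{\Sigma(f_0,\eta)},\mathbb F^{T,f_0}_{\Sigma(f_0,\eta)}\big)\le C\big(\eta+r^{1/2}T^{-1/4}+aT^{-1/2}\big).$$

*For $T\ge T_0(K,r,x_0)$, this distance is at least $c\,(\eta+r^{1/2}T^{-1/4})$.*

*Remark 1.* Upper bounds pass to subsets of the parameter set, and $\|F\|_\infty\le\sqrt{2r}\,\|f\|_{L^2}$. The upper bounds of Theorems 1 and 2 therefore cover the Sobolev classes of Delattre and Hoffmann for every $\beta>0$, as well as balls of $L^2$ or $L^1$ in $\mathcal B$. The lower bounds concern the full classes. We do not claim them for a fixed Sobolev ball.

### 2.3. Global equivalence

**Theorem 2.** *There are constants $c,C>0$, depending only on $K$, with the following properties. For all $r,T,u>0$ and $x_0\in\mathbb R$,*

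$$\Delta\big(\mathbb E^{x_0,T}_{\Sigma},\mathbb G^{T,u}_{\Sigma}\big)\le C\big(r^{1/2}u+u^{-2}T^{-1/2}+aT^{-1/2}\big).$$

*For $T\ge T_0(K,r,x_0)$, this distance is at least $c\min(1,\,r^{1/2}u+u^{-2}T^{-1/2})$.*

*Remark 2.* On $\Sigma$, the conditions $u_T\to0$ and $u_TT^{1/4}\to\infty$ of Delattre and Hoffmann are thus necessary as well as sufficient. The best order attainable with (4) is $T^{-1/6}$, for $u\asymp T^{-1/6}$.

### 2.4. Beyond compact support

Let $\omega:[1,\infty)\to(0,\infty)$ decrease to $0$. Let $\Sigma^\omega$ be the set of bounded Borel functions on $\mathbb R$ such that

$$\int_{|x|>R}\big(|f(x)|+Rf(x)^2\big)\,dx\le\omega(R)\quad\text{for all }R\ge1,\qquad \|F\|_\infty\le K.$$

For suitable $K$ and $\omega$, this class contains all $f$ with $|f(x)|\le\rho(1+|x|)^{-1-\epsilon}$, where $\rho,\epsilon>0$ are given.

**Theorem 3.** *Fix $x_0$, $K$ and $\omega$.*

(i) *Let $f_0\in\Sigma^\omega$ and $\eta_T\to0$. On $\{f\in\Sigma^\omega:\|F-F_0\|_\infty\le\eta_T\}$, model (1) is asymptotically equivalent to model (3) observed on the whole line.*

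(ii) *There are $r_T$ and $u_T$, depending only on $\omega$ and $T$, such that on $\Sigma^\omega$ model (1) is asymptotically equivalent to model (4) with $r=r_T$ and $u=u_T$.*

Next we return to a fixed $I$ and to $f\in\mathcal B$, and replace (1) by

$$dX_t=(b+f)(X_t)\,dt+dW_t,\qquad X_0=x_0. \tag{6}$$

The function $b$ is known. It vanishes on $I$, it is Lipschitz on bounded subsets of $\mathbb R\setminus I$, and the diffusion with drift $b$ is recurrent.

Consider the diffusions with drift $b$ on $[r,\infty)$ and on $(-\infty,-r]$, reflected at the end point. Let $j^+$ and $j^-$ be their regulators, that is, the increasing terms in their Skorokhod equations. When started at the end point, the inverses of $j^\pm$ are subordinators. Call their Laplace exponents $\Phi_\pm$. By Itô's formula, $\Phi_+(q)=-g'(r)/g(r)$, where $g$ is the positive decreasing solution of $\frac12g''+bg'=qg$ on $[r,\infty)$. The formula for $\Phi_-$ is symmetric. We use a condition of the type introduced by Darling and Kac (1957).

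**Assumption A.** *There are $\alpha\in[0,1)$, constants $p_\pm\ge0$ with $p_++p_-=2$, and numbers $n_T>0$ such that $n_T\Phi_\pm(q/T)\to p_\pm q^\alpha$ for every $q>0$ as $T\to\infty$.*

For $\alpha>0$ let $\Lambda_\alpha=\zeta_\alpha^{-\alpha}$, where $Ee^{-q\zeta_\alpha}=e^{-q^\alpha}$. Let $\Lambda_0$ be standard exponential. These are the Mittag-Leffler variables.

**Theorem 4.** *Let $b$ be as above and satisfy Assumption A, and fix $r$, $K$ and $x_0$. In (3) and (4), replace $\sqrt T\Lambda$ by $n_T\Lambda_\alpha$. In the definitions of $m_{f_0}$ and $\hat m$, replace the denominator of (2) by $p_-+p_+e^{2F(\infty)}$.*

(i) *If $f_0\in\Sigma$ and $\eta_T\to0$, then (6) and (3) are asymptotically equivalent on $\Sigma(f_0,\eta_T)$.*

(ii) *If $u_T\to0$ and $n_Tu_T^2\to\infty$, then (6) and (4) are asymptotically equivalent on $\Sigma$.*

*Remark 3.* Let $b(x)=\vartheta/x$ for $|x|>r$, with $-1/2<\vartheta\le1/2$, and put $\alpha=1/2-\vartheta$. In terms of modified Bessel functions,

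$$\Phi_\pm(q)=\sqrt{2q}\,\mathrm K_{1-\alpha}(r\sqrt{2q})\big/\mathrm K_\alpha(r\sqrt{2q}).$$

Assumption A holds with $n_T$ proportional to $T^\alpha$ if $\alpha>0$, and to $\log T$ if $\alpha=0$.

## 3. Local approximation by stopped experiments

Passing from $X_t$ to $X_{r^2t}/r$ changes $f(x)$ into $rf(rx)$ and leaves $K$ and $\eta$ unchanged. In all three models it changes $(r,T,a,u)$ into $(1,T/r^2,a/r,r^{1/2}u)$. We therefore take $r=1$ in Sections 3–6 and in the Appendix. We also take $T\ge16$, since the upper bounds are trivial otherwise. Drifts belong to $\Sigma(1,K+1)$, and $c,C$ denote positive constants depending only on $K$. Let $G$ be the distribution function of $\Lambda$.

### 3.1. The reflected diffusion

Under $\mathbf P_0$, let $\xi$ be reflected Brownian motion on $I$, started at the point of $I$ nearest to $x_0$:

$$\xi_t=\xi_0+M_t+k_t^--k_t^+.$$

Here $M$ is a Brownian motion, and $k^\pm$ increases only when $\xi=\pm1$. The occupation density $\ell_t^x$ of $\xi$ is jointly continuous on $\mathbb R_+\times I$, and $\ell_t^{\pm1}=2k_t^\pm$. Put $k=k^++k^-$.

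Let $U$ be uniform on $(0,1)$ and independent of $\xi$. Put $\Lambda=G^{-1}(U)$ and $\mathcal F_t=\sigma(U,\xi_s,s\le t)$. Define $\mathbf P_f$ by its density on $\mathcal F_t$,

$$R_t^f=\exp\Big(\int_0^tf(\xi_s)\,dM_s-\frac12\int_If(x)^2\ell_t^x\,dx\Big).$$

Under $\mathbf P_f$, the process $W=M-\int_0^\cdot f(\xi_s)\,ds$ is a Brownian motion, and $U$ is still independent of $\xi$. The measures $\mathbf P_f$ are equivalent on each $\mathcal F_t$. Local times and stochastic integrals thus have adapted versions common to all $f$, and we use these.

A *clock* is a non-decreasing right-continuous process $A$ with values in $[0,1]$, adapted to the filtration of $\xi$, such that $A_\infty=1$ almost surely under each $\mathbf P_f$. Put

$$S_A(z)=\inf\{t\ge0:A_t\ge z\}.$$

Then $S_A(U)$ is a randomized stopping time in the sense of Baxter and Chacon (1977). Its conditional distribution function given $\xi$ is $A$. Let $\mathbb S(A)$ be the experiment of observing $U$ and $(\xi_t)_{t\le S_A(U)}$. Its likelihood ratio is $R^f_{S_A(U)}$.

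**Proposition 1.** *Let $\Psi_t=G\big((k_t+a)/\sqrt{T-t}\big)$ for $t<T$, and $\Psi_t=1$ for $t\ge T$. Then $\Delta(\mathbb E^{x_0,T},\mathbb S(\Psi))=0$.*

We prove this in Section 6.

### 3.2. Two comparison lemmas

**Lemma 1.** *For any two clocks $A,A'$ and any parameter set,*

$$\delta\big(\mathbb S(A),\mathbb S(A')\big)\le\sup_f\mathbf E_f\sup_{t\ge0}(A_t-A'_t)^+.$$

*Proof.* Fix the path $\xi$ and let $\theta^*=\sup_t(A_t-A_t')^+$. For $z\in(0,1)$ define, as in Skorokhod's reflection map,

$$\phi(z)=A'_{S_A(z)},\qquad\theta(z)=\sup_{0<y\le z}(y-\phi(y))^+,\qquad g(z)=z-\theta(z).$$

Since $A_{S_A(y)}\ge y$, we have $\theta\le\theta^*$. Since $\phi$ is non-negative and non-decreasing, $\theta(0+)=0$ and $0\le\theta(z')-\theta(z)\le z'-z$ for $z<z'$. Thus $g$ is non-decreasing and 1-Lipschitz, with $g(0+)=0$ and $g(1-)\ge1-\theta^*$.

A 1-Lipschitz map does not increase Lebesgue measure. So $|g^{-1}(E)|\ge|E|$ for every Borel set $E\subset(0,1-\theta^*)$. Given $\xi$, the law of $U'=g(U)$ is therefore within $\theta^*$ of the uniform law in total variation. Under $\mathbf P_f$, the laws of $(U',\xi)$ and $(U,\xi)$ are then within $\mathbf E_f\theta^*$ of each other.

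The variable $U'$ is computed, without knowledge of $f$, from the observation in $\mathbb S(A)$. Moreover $U'\le\phi(U)$, so $S_{A'}(U')\le S_A(U)$. Hence $\big(U',(\xi_t)_{t\le S_{A'}(U')}\big)$ is a statistic of $\mathbb S(A)$. Its law is within $\mathbf E_f\theta^*$ of the law of the observation in $\mathbb S(A')$. □

The next lemma extracts white noise from the path by using each level $x$ until its local time reaches a prescribed value. This device comes from Dalalyan and Reiß (2006). The same computation gives the white noise behind the Ray–Knight theorems in Aïdékon, Hu and Shi (2020).

Let $\nu$ be a stopping time that is finite under each $\mathbf P_f$. Let $w$ be a positive continuous $\mathcal F_\nu$-measurable function on $I$. Define

$$\tau'=\inf\{t\ge\nu:\ell_t^x-\ell_\nu^x\ge w(x)\text{ for some }x\},\qquad\tau''=\inf\{t\ge\nu:\ell_t^x-\ell_\nu^x\ge w(x)\text{ for all }x\}.$$

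Both times are finite, because $\min_x\ell_t^x\uparrow\infty$ by Lemma 3 below.

**Lemma 2.** (i) *There is an $\mathcal F_{\tau''}$-measurable statistic $Y$ which, under each $\mathbf P_f$ and conditionally on $\mathcal F_\nu$, has the law of $f\,dx+w^{-1/2}B(dx)$.*

(ii) *If $\nu=0$, observing $\mathcal F_0$ and $Y$ is at least as informative as observing $\mathcal F_{\tau'}$.*

*Proof.* Let $H_t=\mathbf 1\{t>\nu,\ \ell_t^{\xi_t}-\ell_\nu^{\xi_t}\le w(\xi_t)\}$. The occupation formula for time-dependent integrands (Revuz and Yor 1999, Exercise VI.1.15) gives, for bounded Borel $\varphi$ and $t\ge\nu$,

$$\int_0^tH_s\varphi(\xi_s)\,ds=\int_I\varphi(x)\,\big[(\ell_t^x-\ell_\nu^x)\wedge w(x)\big]\,dx. \tag{7}$$

In particular $H_t=0$ for almost all $t>\tau''$. Put

$$Y(\varphi)=\int_0^{\tau''}H_t\,(\varphi/w)(\xi_t)\,dM_t.$$

By (7), under $\mathbf P_f$ this equals $\int\varphi f$ plus the terminal value of a continuous local martingale $Q$ that vanishes up to time $\nu$. The total bracket $\langle Q\rangle_\infty=\int\varphi^2/w$ is $\mathcal F_\nu$-measurable. So $\exp(iQ+\frac12\langle Q\rangle)$ is a bounded martingale conditionally on $\mathcal F_\nu$, and $Q_\infty$ is conditionally $\mathcal N(0,\int\varphi^2/w)$. Linearity in $\varphi$ proves (i).

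For (ii), let

$$\tilde R_t^f=R_0^f\exp\Big(\int_0^tH_sf(\xi_s)\,dM_s-\frac12\int_0^tH_sf(\xi_s)^2\,ds\Big).$$

The bracket of the exponent is bounded by the $\mathcal F_0$-measurable variable $\int f^2w$. Hence $\tilde R^f$ is a uniformly integrable $\mathbf P_0$-martingale. Its terminal value is $R_0^f\exp(Y(fw)-\frac12\int f^2w)$, which is the likelihood ratio of $(\mathcal F_0,Y)$. The observation of $(\mathcal F_0,Y)$ is therefore equivalent to the family $(\tilde R_\infty^f\cdot\mathbf P_0)_f$.

The restriction of this family to $\mathcal F_{\tau'}$ has densities $\tilde R^f_{\tau'}$. These equal $R^f_{\tau'}$, because $H=1$ on $(0,\tau']$. □

*Remark 4.* Both proofs apply unchanged if $\mathcal F_0$ contains a further observation $Z$, independent of $(U,\xi)$ under each $\mathbf P_f$, whose laws are mutually equivalent. Then $R_t^f$ is multiplied by the likelihood ratio of $Z$, clocks may depend on $Z$, and $Z$ is part of the observation in $\mathbb S(A)$. In Lemma 1 one conditions on $(Z,\xi)$.

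### 3.3. Approximation of the clocks

Let $c_f=1/\int_Im_f$. Both $c_f$ and $m_f$ lie between $c$ and $C$. For $n\ge1$ put

$$D(n)=\sup_{t\ge0}\,\max_{x\in I}\frac{|\ell_t^x-c_f\,t\,m_f(x)|}{n+t}.$$

**Lemma 3.** *We have $\mathbf E_fD(n)\le Cn^{-1/2}$.*

The proof is in the Appendix. Write $D=D(\sqrt T)$ and $\lambda_t=c_ft/\sqrt T$. Then $\mathbf E_fD\le CT^{-1/4}$, and for all $t$ and $x$,

$$\Big|\frac{\ell_t^x}{\sqrt T\,m_f(x)}-\lambda_t\Big|\le C_1D\,(1+\lambda_t), \tag{8}$$

where $C_1$ depends only on $K$. We also use the inequality

$$|G(y')-G(y)|\le C\,\frac{|y'-y|}{1+y},\qquad y,y'\ge0. \tag{9}$$

It is trivial if $|y'-y|\ge(1+y)/2$, and otherwise follows from $G'(z)\le C/(1+z)$.

For a positive continuous function $m$ on $I$, define the clocks

$$\Gamma'_t(m)=G\Big(\max_x\frac{\ell_t^x}{\sqrt T\,m(x)}\Big),\qquad\Gamma''_t(m)=G\Big(\min_x\frac{\ell_t^x}{\sqrt T\,m(x)}\Big).$$

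**Lemma 4.** (i) *We have $\sup_t|\Psi_t-G(\lambda_t)|\le C(D+T^{-1/4}+aT^{-1/2})$.*

(ii) *Let $\kappa=1\wedge\|m_f/m-1\|_\infty$. Both $\Gamma'_t(m)$ and $\Gamma''_t(m)$ are within $C(D+\kappa)$ of $G(\lambda_t)$ for all $t$.*

*Proof.* Since $m_f(1)+m_f(-1)=2$, inequality (8) gives $|k_t/\sqrt T-\lambda_t|\le CD(1+\lambda_t)$. For $t\le t_1=T^{3/4}$ we have $1\le\sqrt{T/(T-t)}\le1+CT^{-1/4}$. Therefore

$$\Big|\frac{k_t+a}{\sqrt{T-t}}-\lambda_t\Big|\le C(D+T^{-1/4}+aT^{-1/2})(1+\lambda_t),$$

and (9) proves (i) on $[0,t_1]$. The bound extends to $t>t_1$, because both functions are non-decreasing and at most $1$, and $1-G(\lambda_{t_1})\le CT^{-1/4}$.

Part (ii) is trivial if $\kappa=1$. Otherwise (8) gives $|\ell_t^x/(\sqrt Tm(x))-\lambda_t|\le C(D+\kappa)(1+\lambda_t)$, and (9) applies. □

Let $\mathbb F^T(m)$ be model (3) with $m$ in place of $m_{f_0}$.

**Proposition 2.** *For every $\Theta\subset\Sigma(1,K+1)$ and every positive continuous $m$ on $I$,*

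$$\Delta\big(\mathbb E^{x_0,T}_\Theta,\mathbb F^T(m)_\Theta\big)\le C\Big(T^{-1/4}+aT^{-1/2}+\sup_{f\in\Theta}\|m_f/m-1\|_\infty\Big).$$

*Proof.* Apply Lemma 2 with $\nu=0$ and $w=\sqrt T\Lambda m$. As $G$ is continuous and strictly increasing on $\mathbb R_+$, we have $\tau'=S_{\Gamma'(m)}(U)$ and $\tau''=S_{\Gamma''(m)}(U)$. Hence

$$\mathbb S(\Gamma''(m))\succeq\mathbb F^T(m)\succeq\mathbb S(\Gamma'(m)).$$

By Proposition 1,

$$\delta(\mathbb E^{x_0,T},\mathbb F^T(m))\le\delta\big(\mathbb S(\Psi),\mathbb S(\Gamma''(m))\big),\qquad\delta(\mathbb F^T(m),\mathbb E^{x_0,T})\le\delta\big(\mathbb S(\Gamma'(m)),\mathbb S(\Psi)\big).$$

Lemmas 1, 3 and 4 bound both right-hand sides as required. □

## 4. Globalization

### 4.1. The pilot estimator

Put $\varepsilon=u^{-2}T^{-1/2}$ and $\hat\kappa=1\wedge\|m_f/\hat m-1\|_\infty$. In (4) we have $Z([-1,x])-F(x)=u\tilde B([-1,x])$. Inequality (5) uses only the form of (2), so it applies to $\hat m$ and gives

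$$\mathbf E_f\hat\kappa\le Cu. \tag{10}$$

### 4.2. The global bound

**Proposition 3.** *We have $\Delta(\mathbb E^{x_0,T}_\Sigma,\mathbb G^{T,u}_\Sigma)\le C(u+\varepsilon+T^{-1/4}+aT^{-1/2})$.*

*Proof. From white noise to the diffusion.* As in Remark 4, add to $\mathcal F_0$ an independent observation $Z$ distributed as in (4). Apply Lemma 2 with $\nu=0$ and $w=\sqrt T\Lambda\hat m$. The observation $(\mathcal F_0,Y)$ generates $\mathbb G^{T,u}$, so $\mathbb G^{T,u}\succeq\mathbb S(\Gamma'(\hat m))$.

Now use Lemma 1 to pass from the clock $\Gamma'(\hat m)$ to $\Psi$, and discard $Z$. Proposition 1, Lemma 4 and (10) yield

$$\delta(\mathbb G^{T,u},\mathbb E^{x_0,T})\le C(u+T^{-1/4}+aT^{-1/2}).$$

*From the diffusion to white noise.* Return to $\mathcal F_0=\sigma(U)$, and let $\nu=\inf\{t:\min_x\ell_t^x\ge u^{-2}\}$. Lemma 2(i), applied at time $0$ with $w=u^{-2}$, produces a statistic $Z$ distributed as in (4). It is a function of $(\xi_t)_{t\le\nu}$, and so is independent of $\Lambda$.

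Form $\hat m$ from $Z$, and apply Lemma 2(i) again, at time $\nu$, with $w=\sqrt T\Lambda\hat m$. The resulting pair $(Z,Y)$ has exactly the law (4). It is available at time $S_{\hat\Gamma}(U)$, where

$$\hat\Gamma_t=G\Big(\min_x\frac{\ell_t^x-\ell_{t\wedge\nu}^x}{\sqrt T\,\hat m(x)}\Big).$$

This process vanishes before $\nu$, so it is adapted and is a clock. Thus $\mathbb S(\hat\Gamma)\succeq\mathbb G^{T,u}$.

Suppose that $C_1D\le1/2$ and $\hat\kappa<1$. There is a point $x$ with $\ell_\nu^x=u^{-2}$, and (8) at this point gives $\lambda_\nu\le C(\varepsilon+D)$. A second use of (8) gives $\max_x\ell_\nu^x\le C(\varepsilon+D)\sqrt T$. Consequently, for all $t$ and $x$,

$$\Big|\frac{\ell_t^x-\ell_{t\wedge\nu}^x}{\sqrt T\,\hat m(x)}-\lambda_t\Big|\le C(D+\hat\kappa+\varepsilon)(1+\lambda_t).$$

By (9), $\sup_t|\hat\Gamma_t-G(\lambda_t)|\le C(D+\hat\kappa+\varepsilon)$. This last bound is trivial if $C_1D>1/2$ or $\hat\kappa=1$, so it always holds. Lemma 1, Lemma 4(i) and (10) now bound $\delta(\mathbb S(\Psi),\mathbb S(\hat\Gamma))$ as required. □

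## 5. Proof of Theorems 1 and 2

The upper bound of Theorem 1 follows from Proposition 2 and (5). That of Theorem 2 is trivial if $\varepsilon>1$. Otherwise it follows from Proposition 3, since $T^{-1/4}=u\sqrt\varepsilon\le u$.

It remains to prove the lower bounds. We replace $\mathbb E^{x_0,T}$ by $\mathbb S(\Psi)$ and write $S=S_\Psi(U)\le T$. We take $T$ so large that $a\le T^{1/4}$.

### 5.1. A key lemma

In each of our experiments, the log-likelihood ratio of $f_1+h$ against $f_1$ has, under $f_1$, the form $\mathcal M(h)-\frac12\int h^2\mathcal L$. Here $\mathcal L$ is a random continuous function on $I$:

| Experiment | $\mathcal L$ | $\mathcal M(h)$ |
|---|---|---|
| $\mathbb S(\Psi)$ | $\ell_S$ | $\int_0^Sh(\xi_t)\,dW_t$ |
| $\mathbb F^{T,f_0}$ | $\sqrt T\Lambda m_{f_0}$ | $\int h\,\mathcal L^{1/2}\,dB$ |
| $\mathbb G^{T,u}$ | $u^{-2}+\sqrt T\Lambda\hat m$ | $u^{-1}\tilde B(h)+\int h\,(\sqrt T\Lambda\hat m)^{1/2}\,dB$ |

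On a rich parameter set, $\Delta$ controls the law of $\mathcal L$.

**Lemma 5.** *Let $\mathbb A,\mathbb A'$ be two of these experiments, with functions $\mathcal L,\mathcal L'$. Suppose that the parameter set contains $f_1+h$ for all $h\in\mathcal B$ whose primitive is small enough in supremum norm. Then, for finitely many distinct points $x_j\in I$ and levels $y_j\ge0$,*

$$\big|P_{f_1}\big(\mathcal L(x_j)>y_j\text{ for all }j\big)-P'_{f_1}\big(\mathcal L'(x_j)>y_j\text{ for all }j\big)\big|\le\Delta(\mathbb A,\mathbb A').$$

*Proof.* Take disjoint intervals $I_1,\dots,I_p\subset I$, levels $z_j>0$ and an integer $n\ge2$. Write $\mathcal L_j=\int_{I_j}\mathcal L$. For $1\le i\le n$, let $\varphi^l_{ji}$ be the $(l+i)$th Rademacher function on $I_j$, extended by zero. Its square is $\mathbf 1_{I_j}$. As $l\to\infty$, these functions and the products of two distinct ones tend weakly to $0$ in $L^2$. The primitives of the $\varphi^l_{ji}$ tend uniformly to $0$.

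We claim that, under $f_1$ and jointly with $\mathcal L$,

$$\big(\mathcal M(\varphi^l_{ji})\big)_{j,i}\longrightarrow\big(\mathcal L_j^{1/2}\chi_{ji}\big)_{j,i}\quad\text{in law}, \tag{11}$$

where the $\chi_{ji}$ are independent standard normal variables, independent of $\mathcal L$.

For the integrals against $B$, this follows from the convergence of their conditional covariances given $(\Lambda,\tilde B)$. The variables $\tilde B(\varphi^l_{ji})$ are independent $\mathcal N(0,|I_j|)$. They are asymptotically independent of $\tilde B$, because their covariance with any fixed $\tilde B(\varphi)$ tends to $0$.

For the diffusion we use the following case of Jacod and Shiryaev (2003, Theorem IX.7.3). Suppose that a sequence of vectors of stochastic integrals against $W$ has bracket matrices tending to a continuous process $V_t$, and brackets with $W$ tending to $0$, in probability for each $t$. Then its value at time $t$ converges stably to a conditionally $\mathcal N(0,V_t)$ vector. Here the brackets are $\int\varphi^l_{ji}\varphi^l_{j'i'}\,\ell_{t\wedge S}$ and $\int\varphi^l_{ji}\,\ell_{t\wedge S}$. Taking $t=T$ gives (11).

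Now put $\gamma_j^2=2\log n/z_j$ and

$$f^\theta=f_1+\sum_j\gamma_j\varphi^l_{j\theta_j},\qquad\theta\in\{1,\dots,n\}^p.$$

For large $l$ all these drifts are in the parameter set. Under the uniform prior, the largest probability of identifying $\theta$ is

$$n^{-p}\,E_{f_1}\max_\theta\frac{dP_{f^\theta}}{dP_{f_1}}. \tag{12}$$

Its values in $\mathbb A$ and $\mathbb A'$ differ by at most $\Delta(\mathbb A,\mathbb A')$.

By (11), the likelihood ratios converge in law to variables of mean one. They are therefore uniformly integrable, and (12) tends as $l\to\infty$ to $E_{f_1}\prod_j\pi_n(\gamma_j^2\mathcal L_j)$, where

$$\pi_n(s)=\frac1nE\max_{i\le n}e^{\sqrt s\,\chi_i-s/2}=P\Big(\sqrt s+\chi_1>\max_{2\le i\le n}\chi_i\Big).$$

As $n\to\infty$, $\max_i\chi_i/\sqrt{2\log n}\to1$ in probability. So $\pi_n(2y\log n)\to\mathbf 1\{y>1\}$ for $y\ne1$. It follows that

$$\big|P_{f_1}(\mathcal L_j>z_j\text{ for all }j)-P'_{f_1}(\mathcal L'_j>z_j\text{ for all }j)\big|\le\Delta(\mathbb A,\mathbb A')$$

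whenever no $z_j$ is an atom of $\mathcal L_j$ or $\mathcal L_j'$. By right-continuity this holds for all $z_j\ge0$.

Finally take $z_j=y_j|I_j|$ and shrink $I_j$ to $x_j$. This proves the lemma when no $y_j$ is an atom of $\mathcal L(x_j)$ or $\mathcal L'(x_j)$. Right-continuity again removes the restriction. □

Put $J_\pm=\mathcal L(\pm1)/(\sqrt Tm_{f_0}(\pm1))$ and $d=E_{f_1}|G(J_+)-G(J_-)|$. Then

$$d=\int_0^\infty\big[P_{f_1}(J_+>y)+P_{f_1}(J_->y)-2P_{f_1}(J_+>y,J_->y)\big]\,dG(y).$$

So Lemma 5 gives

$$|d(\mathbb A)-d(\mathbb A')|\le4\Delta(\mathbb A,\mathbb A'). \tag{13}$$

### 5.2. The lower bound in Theorem 1

In $\mathbb F^{T,f_0}$ we have $J_+=J_-=\Lambda$, so $d=0$. We bound $d$ from below in $\mathbb S(\Psi)$ for two choices of $f_1$. All $o_P(1)$ terms are uniform in the drift.

We have $\Psi_{S-}\le U\le\Psi_S$, with $\Psi_{0-}=0$. Lemma 4(i) therefore gives $\mathbf E_f|G(\lambda_S)-G(\Lambda)|\le CT^{-1/4}$, and hence

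$$\lambda_S=\Lambda+o_P(1). \tag{14}$$

First take $f_1=f_0$. By (8) and (14), $J_\pm=\Lambda+o_P(1)$. Let $N_t=\int_0^te^{-2F_0(\xi_s)}\,dW_s$. Identity (16) of the Appendix, at $x=1$, gives

$$J_+-J_-=\frac{2N_S+O(1)}{\sqrt T\,m_{f_0}(-1)}.$$

By the Dambis–Dubins–Schwarz theorem, $N_t=T^{1/4}W^*(\langle N\rangle_t/\sqrt T)$ for a Brownian motion $W^*$. This Brownian motion is a function of $\xi$, and so is independent of $\Lambda$. By (8) and (14), $\langle N\rangle_S/\sqrt T=v\Lambda+o_P(1)$, where $v=\int_Ie^{-4F_0}m_{f_0}\in[c,C]$. Thus

$$T^{1/4}(J_+-J_-)=\frac{2W^*(v\Lambda)}{m_{f_0}(-1)}+o_P(1).$$

For large $T$, the event $\{J_+\vee J_-\le2,\ |J_+-J_-|\ge T^{-1/4}\}$ therefore has probability at least $c$. Since $G'$ is bounded below on $[0,2]$, (13) yields $\Delta\ge cT^{-1/4}$.

Next take $f_1=f_0+\frac\eta4\mathbf 1_I$. Then $\|F_1-F_0\|_\infty=\eta/2$, so Lemma 5 applies. The ratios $q_\pm=m_{f_1}(\pm1)/m_{f_0}(\pm1)$ lie in $[e^{-2},e^2]$, and $q_+/q_-=e^\eta$. By (8),

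$$|J_\pm-q_\pm\lambda_S|\le CD(1+\lambda_S).$$

For large $T$, the event $\{1/2\le\lambda_S\le2,\ D\le1\}$ has probability at least $c$. On this event $J_\pm\le C$ and $J_+-J_-\ge c\eta-CD$. So (13) yields $\Delta\ge c\eta-CT^{-1/4}$.

Together the two bounds give $\Delta\ge c(\eta+T^{-1/4})$. □

### 5.3. The lower bound in Theorem 2

Take $f_0=f_1=0$, so that $m_{f_0}=1$.

In $\mathbb S(\Psi)$ we have $k_t\le\sqrt T\Lambda$ for $t<S$, and by continuity $k_S\le\sqrt T\Lambda$. Hence $J_++J_-\le2\Lambda$. In $\mathbb G^{T,u}$ we have $J_\pm=\varepsilon+\Lambda\hat m(\pm1)>\varepsilon$. Lemma 5, applied to the event $\{J_+>\varepsilon,J_->\varepsilon\}$, gives

$$\Delta\ge1-P(\Lambda>\varepsilon)=G(\varepsilon)\ge c(\varepsilon\wedge1).$$

This suffices if $u\le T^{-1/6}$, because then $\varepsilon\ge u$.

Let $u>T^{-1/6}$, so that $\varepsilon\le u\wedge1$. In $\mathbb G^{T,u}$,

$$J_+-J_-=2\Lambda\tanh\big(u\tilde B(I)\big),\qquad J_\pm\le1+2\Lambda.$$

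Hence $d\ge c(u\wedge1)$ in this experiment. In $\mathbb S(\Psi)$, (8) and (9) give $d\le CT^{-1/4}$. By (13), $\Delta\ge c(u\wedge1)$ for large $T$. □

## 6. Proof of Proposition 1

We treat the more general model (6), which is needed for Theorem 4. It suffices to identify the law of the likelihood ratio process under $f=0$, so we work under this law. The separation of the motions inside and outside $I$ by Knight's theorem is classical, and also appears in Delattre and Hoffmann (2002, Section 6).

### 6.1. Decomposition of the path

Let $V_t^0$, $V_t^+$ and $V_t^-$ be the times spent by $X$ before $t$ in $I$, in $(1,\infty)$ and in $(-\infty,-1)$. By recurrence they all tend to infinity. Let $\gamma^0,\gamma^+,\gamma^-$ be their right-continuous inverses. Let $L$ be the local time of $X$, and $\Pi$ the projection onto $I$. Tanaka's formula gives

$$\begin{aligned}d\Pi(X_t)&=\mathbf 1_I(X_t)\,dW_t+\tfrac12dL_t^{-1}-\tfrac12dL_t^1,\\ d(X_t\vee1)&=\mathbf 1\{X_t>1\}\,dX_t+\tfrac12dL_t^1,\\ d(X_t\wedge(-1))&=\mathbf 1\{X_t<-1\}\,dX_t-\tfrac12dL_t^{-1}.\end{aligned}$$

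In each line, all terms are constant on the intervals of constancy of the corresponding $V$. Time-change the three lines by $\gamma^0$, $\gamma^+$ and $\gamma^-$ respectively. We obtain the Skorokhod equations of a reflected Brownian motion $\xi$ on $I$ and of the two reflected diffusions of Section 2.4. Their regulators satisfy

$$k^\pm(V_t^0)=\tfrac12L_t^{\pm1}=j^\pm(V_t^\pm).$$

The three martingale parts are orthogonal. By Knight's theorem (Revuz and Yor 1999, Theorem V.1.9), their time changes are independent Brownian motions. Each Skorokhod equation has a locally Lipschitz drift and a deterministic starting point, so its solution is a function of its Brownian motion. Hence $\xi$, $j^+$ and $j^-$ are independent.

### 6.2. Conclusion of the proof

Let $\sigma^\pm(y)=\inf\{s:j_s^\pm>y\}$. Then $\sigma^\pm-\sigma^\pm(0)$ is a subordinator with exponent $\Phi_\pm$, independent of the finite variable $\sigma^\pm(0)$.

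For fixed $y>0$, the level set $\{s:j_s^\pm=y\}$ is almost surely the single point $\sigma^\pm(y)$. The same holds for $y=0$ if the outer process starts at its end point. If it does not, then $\xi$ starts at that end point, and $k_t^\pm>0$ for all $t>0$. By independence, for each $t>0$ we get $V^\pm(\gamma_t^0)=\sigma^\pm(k_t^\pm)$ almost surely. Therefore

$$\gamma_t^0=t+\sigma^+(k_t^+)+\sigma^-(k_t^-).$$

Since $V_T^0\le t$ if and only if $\gamma_t^0\ge T$, the conditional distribution function of $V_T^0$ given $\xi$ is

$$\Psi_t=\psi(k_t^+,k_t^-,T-t),\qquad\psi(y^+,y^-,s)=P\big(\sigma^+(y^+)+\sigma^-(y^-)\ge s\big). \tag{15}$$

This process is adapted to $\xi$, non-decreasing, right-continuous, and equal to $1$ for $t\ge T$. So it is a clock, and $(\xi,V_T^0)$ has the same law as $(\xi,S_\Psi(U))$ under $\mathbf P_0$.

By Girsanov's theorem and the time change, the likelihood ratio of $(X_t)_{t\le T}$ is

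$$\exp\Big(\int_0^Tf(X_t)\,dW_t-\frac12\int_0^Tf(X_t)^2\,dt\Big)=R^f_{V_T^0}.$$

As a process in $f$, it has the law of $R^f_{S_\Psi(U)}$. Thus model (6) and $\mathbb S(\Psi)$ are at distance zero.

If $b=0$, the $\sigma^\pm(y^\pm)$ are independent Brownian passage times over distances that add up to $y^++y^-+a$. Their sum has the law of $(y^++y^-+a)^2/\Lambda^2$. So (15) is the clock of Proposition 1. □

## 7. Proof of Theorems 3 and 4

### 7.1. Proof of Theorem 3

Put $\varrho_T=T^{-1/4}\vee\omega(T^{1/4})^{1/2}$ and $r_T=\varrho_T\sqrt T$. Then $\varrho_T\to0$, $r_T\to\infty$ and $\omega(r_T)/\varrho_T\to0$. For $f\in\Sigma^\omega$ let $f^T=f\mathbf 1_{[-r_T,r_T]}$. This function belongs to $\Sigma(r_T,2K)$, and its primitive is within $\omega(r_T)$ of $F$.

Let $s$ be the scale function of (1), with $s'=e^{-2F}$. Tanaka's formula for the martingale $s(X)$ gives

$$s'(x)\,E_fL_T^x\le E_f|s(X_T)-s(x_0)|\le e^{2K}\sqrt T.$$

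So the Kullback–Leibler divergence between the laws of (1) under $f$ and $f^T$ is

$$\frac12\int_{|x|>r_T}f(x)^2\,E_fL_T^x\,dx\le\frac{C\sqrt T\,\omega(r_T)}{r_T}=\frac{C\omega(r_T)}{\varrho_T}.$$

In model (3) on $\mathbb R$, the divergence is $\frac12\sqrt T\,E\Lambda\int_{|x|>r_T}f^2m_{f_0}$, which obeys the same bound. By Pinsker's inequality we may replace $f$ by $f^T$ in both models. The part of (3) outside $[-r_T,r_T]$ can then be simulated from $\Lambda$, and may be discarded.

For large $T$ we have $|x_0|\le r_T$. Rescale Proposition 2, with $2K$ in place of $K$ and $m=m_{f_0}$. By (5), the remaining distance is at most $C(\varrho_T^{1/2}+\eta_T+\omega(r_T))$. This proves (i).

Model (4) on $[-r_T,r_T]$ depends on $f$ only through $f^T$. With $u_T=(\varrho_TT)^{-1/4}$, Theorem 2 bounds the remaining distance by $C(\varrho_T^{1/4}+\varrho_T^{1/2})$. This proves (ii). □

### 7.2. Proof of Theorem 4

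After rescaling, $r=1$. Let $G_\alpha$ be the distribution function of $\Lambda_\alpha$. It is continuous and strictly increasing on $\mathbb R_+$. We use the new normalization of $m_f$, for which $p_+m_f(1)+p_-m_f(-1)=2$, and put $\lambda_t=c_ft/n_T$. The product $c_fm_f$ is unchanged, so Lemma 3 still holds. So does (5).

By Assumption A, $\Phi=\Phi_++\Phi_-$ is regularly varying at $0$ with index $\alpha<1$, and $n_T\sim2/\Phi(1/T)$. By recurrence, $\Phi(0+)=0$. Hence $n_T\to\infty$ and $n_T=o(T)$.

We first show that the clock (15) satisfies $\sup_t|\Psi_t-G_\alpha(\lambda_t)|\to0$ in probability, uniformly in $f$.

Let $y_T^\pm/n_T\to y^\pm>0$, and put $y=p_+y^++p_-y^-$. Assumption A gives

$$E\exp\Big(-\frac qT\big(\sigma^+(y_T^+)+\sigma^-(y_T^-)\big)\Big)\longrightarrow e^{-yq^\alpha}.$$

The limit is the Laplace transform of $y^{1/\alpha}\zeta_\alpha$ if $\alpha>0$. If $\alpha=0$, it is that of the measure with mass $e^{-y}$ at $0$. The continuity theorem for Laplace transforms gives $\psi(y_T^+,y_T^-,T-o(T))\to G_\alpha(y)$.

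Now take any sequence $T\to\infty$ and any drifts $f_T\in\Sigma(1,K+1)$. Along a subsequence, $m_{f_T}(\pm1)$ converges to some $m_\pm$. Fix $y>0$ and define $t$ by $\lambda_t=y$. Then $t=o(T)$, and Lemma 3 gives $k_t^\pm/n_T\to ym_\pm/2$ in probability. Hence $\Psi_t\to G_\alpha(y)$ in probability. The convergence is uniform in $y$, because $\Psi$ is monotone and $G_\alpha$ is a continuous distribution function. Since the sequence was arbitrary, the claim follows.

This claim replaces Lemma 4(i). In place of (9) we use

$$\sup\big\{|G_\alpha(y')-G_\alpha(y)|:\ y,y'\ge0,\ |y'-y|\le\epsilon(1+y)\big\}\to0\qquad\text{as }\epsilon\to0,$$

which holds for every continuous distribution function.

Repeat the proofs of Propositions 2 and 3 with $(n_T,G_\alpha)$ in place of $(\sqrt T,G)$. Lemmas 1 and 2 are unaffected. The error terms are now $D(n_T)$, $\kappa\le C\eta_T$, $\hat\kappa$ and $\varepsilon=(n_Tu_T^2)^{-1}$. Under the assumptions of the theorem, those that occur tend to $0$ in probability, uniformly in $f$. So the clocks $\Gamma'$, $\Gamma''$ and $\hat\Gamma$ are uniformly within $o_P(1)$ of $G_\alpha(\lambda_\cdot)$, and hence of $\Psi$. Clocks are bounded, so the expectations in Lemma 1 tend to $0$ uniformly in $f$. This proves (i) and (ii). □

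## Appendix

### A.1. Proof of Lemma 3

Let $s(x)=\int_{-1}^xe^{-2F}$. Its derivative is Lipschitz, and $\frac12s''+fs'=0$ almost everywhere. Put

$$N_t^x=\int_0^t\mathbf 1\{\xi_v<x\}\,e^{-2F(\xi_v)}\,dW_v.$$

Apply the Itô–Tanaka formula to $s(\xi_t\wedge x)$ under $\mathbf P_f$, and use $\ell^{\pm1}=2k^\pm$. For $x\in I$ this gives

$$e^{-2F(x)}\ell_t^x-\ell_t^{-1}=2N_t^x+2s(\xi_0\wedge x)-2s(\xi_t\wedge x). \tag{16}$$

The last two terms are bounded by $C$. Multiply (16) by $e^{2F(x)}$, integrate over $I$, and use $\int_I\ell_t^x\,dx=t$ to eliminate $\ell_t^{-1}$. Since $c_fm_f=e^{2F}/\int_Ie^{2F}$, we obtain

$$|\ell_t^x-c_f\,t\,m_f(x)|\le C\Big(1+|N_t^x|+\int_I|N_t^y|\,dy\Big). \tag{17}$$

We have $\mathbf E_f(N_t^x)^2\le Ct$, so (17) gives $\mathbf E_f(\ell_t^x)^2\le C(1+t)^2$. By the Burkholder–Davis–Gundy inequality, for $x<y$,

$$\mathbf E_f\sup_{v\le t}|N_v^y-N_v^x|^4\le C\,\mathbf E_f\Big(\int_x^y\ell_t^z\,dz\Big)^2\le C(1+t)^2(y-x)^2.$$

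Also $N^{-1}=0$. Kolmogorov's moment criterion for Banach-valued processes (Revuz and Yor 1999, Theorem I.2.1) then gives

$$\mathbf E_f\sup_{x\in I}\sup_{v\le t}|N_v^x|\le C(1+t)^{1/2}.$$

By (17), the same bound holds for the expectation of $D_t^*=\sup_{v\le t}\max_x|\ell_v^x-c_f\,v\,m_f(x)|$. Splitting time into dyadic blocks, we conclude that

$$\mathbf E_fD(n)\le\sum_{i\ge0}\frac{\mathbf E_fD^*_{2^in}}{2^{i-1}n}\le Cn^{-1/2}.\qquad\square$$
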